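# On the equality of the job-splitting and LP-based lower bounds for one-machine scheduling with release dates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two well-known lower bounds on the total weighted completion time of jobs with release dates on one machine are the proportional job-splitting bound of Belouadah, Posner and Potts and the preemptive time-indexed linear program of Dyer and Wolsey. Uma, Wein and Williamson showed that they are equal, in the usual setting of integer release dates, positive integer processing times and nonnegative weights.

We give a shorter, self-contained proof. The two objective functions agree on an uninterrupted job, and they charge the same amount for moving a piece of it. Hence they agree wherever the pieces are placed, and neither has to be evaluated on a split job. A standard interchange argument then solves both relaxations at once.

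*Keywords:* Job splitting; Time-indexed linear programs; Lower bounds; Scheduling

## 1. Introduction

A branch-and-bound algorithm for a scheduling problem depends on lower bounds that are both strong and cheap. Some such bounds come from linear programming (LP). Others come from a combinatorial change that makes the instance easy, such as cutting its jobs into pieces. When a bound of one kind coincides with a bound of the other, any worst-case guarantee for the first applies to the second.

This paper concerns one such coincidence, for the problem $1|r_j|\sum w_jC_j$. There are $n$ jobs, and job $j$ has an integer release date $r_j\ge 0$, an integer processing time $p_j\ge 1$ and a weight $w_j\ge 0$. (Both bounds divide by $p_j$, so it must be positive.) One machine must run each job without interruption, starting no earlier than its release date. The objective is to minimize $\sum_j w_jC_j$, where $C_j$ is the time at which job $j$ finishes. These assumptions hold throughout, and we call $\rho_j=w_j/p_j$ the *ratio* of job $j$.

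### 1.1. Discussion of previous related work

Dyer and Wolsey [2] introduced the LP that we study and treated it as a transportation problem. An optimal solution is the *greedy schedule*, which always runs an available job of largest ratio, preempting if necessary. Goemans [3] and Goemans et al. [4] developed this fact in terms of mean busy times; see also [6, Chapter 4]. Goemans et al. also proved that the optimal schedule costs at most $1.6853$ times the LP value.

Belouadah, Posner and Potts [1] based their lower bounds on job splitting, a technique used earlier by Posner [7]. Their first bound, $BPP1$, cuts the jobs where the greedy schedule interrupts them and shares out the weights proportionally. It then schedules the pieces optimally and adds a correction term.

Uma, Wein and Williamson [10, Theorem 3.1], in the journal version of [9], prove that $BPP1$ equals the LP bound. They quote two results: the greedy schedule is optimal for the LP, and it is optimal for the split instance. They then compare the two values job by job. This comparison rewrites the correction term, dissects and rearranges a two-dimensional Gantt chart, and sums the areas of trapezoids.

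The shortest earlier route known to us replaces the charts by algebra. One expands the square of the sum of the piece lengths to rewrite the correction term, sums an arithmetic progression over each piece, and cancels the quadratic terms.

### 1.2. Discussion of results

We reprove Theorem 3.1 of [10], including the job-by-job equality, without quoting either optimality result. The other theorems of [10] are not treated here.

Our contribution is to remove the computation. We slide the pieces of a job back together and observe that the two objectives change by the same amount (Lemma 3.2). No areas, squares or sums over individual pieces need to be evaluated. The argument applies to every arrangement of the pieces, so the split instance needs no optimality proof of its own.

Two ingredients are not new. That proportional splitting preserves weighted mean busy time is a familiar fact; see, for example, [5]. The optimality of the greedy schedule for the LP (Lemma 3.3) is known [2–4], and our proof is the usual interchange argument, which goes back to Smith [8]. We apply it directly to fractional solutions, so the integrality of the transportation polytope is not needed.

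Section 2 describes the LP. Section 3 defines the job-splitting bound and proves the theorem.

## 2. Background

Let $T=\max_j r_j+\sum_j p_j$, and call the interval $[t-1,t]$ *slot* $t$. A nonpreemptive schedule is *left-justified* if each job starts as early as its release date and its predecessor allow. Such a schedule has integer start times and ends by time $T$. Since weights are nonnegative, left-justifying a schedule never increases its cost.

### 2.1. The LP-relaxation

The variable $y_{jt}$ is the amount of job $j$ processed in slot $t$. The LP minimizes $f(y)=\sum_j f_j(y)$, where

$$
f_j(y)=\frac{w_jp_j}{2}+\rho_j\sum_{t=1}^{T}\Bigl(t-\frac12\Bigr)y_{jt},
$$

subject to

$$
\sum_{j=1}^n y_{jt}\le 1\ \text{ for all } t,\qquad
\sum_{t=1}^{T}y_{jt}=p_j\ \text{ for all } j,\qquad
y\ge 0,\qquad
y_{jt}=0\ \text{ for } t\le r_j .
$$

Its optimal value is denoted $LB^{y}$. We use only two properties of $f_j$, and both hold whether or not $y$ is feasible.

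**(A)** Moving an amount $\varepsilon$ of job $j$ from slot $t$ to slot $t+d$ changes $f_j$ by $\rho_j\varepsilon d$.

**(B)** If job $j$ fills exactly the interval $[C-p_j,\,C]$, then $f_j=w_jC$. Indeed, the midpoints of its $p_j$ slots have average $C-p_j/2$.

## 3. Analytical comparison of the two lower bounds

### 3.1. The job-splitting bound

A job is *available* in slot $t$ if it is released and unfinished at time $t-1$. In each slot, the greedy schedule $G$ runs an available job of largest ratio, and it idles only if no job is available. Ties may be broken in any way, for instance in favor of the running job. After time $\max_j r_j$ the machine is busy until all work is done, so $G$ ends by time $T$.

Cut each job $j$ into the maximal uninterrupted *pieces* in which $G$ runs it, and let their lengths be $p_j^1,p_j^2,\dots$ in order. Treat piece $i$ as a separate job with release date $r_j$ and weight

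$$
w_j^i=\rho_j\,p_j^i ,
$$

so that $\sum_i w_j^i=w_j$. Let $S$ be any feasible nonpreemptive schedule of the pieces, in any order, and let $C_j^i$ be their completion times. Job $j$ is charged

$$
B_j(S)=\sum_i w_j^i\Bigl(C_j^i+\sum_{h>i}p_j^h\Bigr).
$$

This is the weighted completion time of its pieces plus the constant $\sum_i w_j^i\sum_{h>i}p_j^h$, which is the correction term $CBRK_j$ of [1, 10]. With $B(S)=\sum_jB_j(S)$, the job-splitting bound is

$$
LB^{BPP1}=\min_S B(S).
$$

**Theorem 3.1** (Uma, Wein and Williamson [10])**.** *For every instance with integers $r_j\ge0$, $p_j\ge1$ and weights $w_j\ge0$,*

$$
LB^{y}=LB^{BPP1}.
$$

*The greedy schedule attains both bounds, and each job contributes the same amount to both.*

### 3.2. Equality of the bounds

Suppose that a schedule $S$ of the pieces has integer start times and ends by time $T$. Set $y^S_{jt}=1$ if a piece of job $j$ occupies slot $t$, and $y^S_{jt}=0$ otherwise. Then $y^S$ is feasible for the LP.

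**Lemma 3.2.** *For every such schedule $S$ and every job $j$, we have $B_j(S)=f_j(y^S)$.*

**Proof.** Slide the pieces of job $j$ so that they lie back to back, in index order, and end at time $C=p_j$. We are only comparing two formulas, so release dates and other jobs can be ignored.

A piece $i$ that moves by $d$ changes $B_j$ by $w_j^i d$. By (A), it changes $f_j$ by $\rho_jp_j^i d$, which is the same number. So sliding leaves $B_j-f_j$ unchanged.

After sliding, $C_j^i+\sum_{h>i}p_j^h=C$ for every $i$, so $B_j=w_jC$. By (B), also $f_j=w_jC$. Hence the difference is zero. □

**Lemma 3.3.** *The vector $y^G$ is an optimal solution of the LP.*

**Proof.** Let $y$ be feasible and agree with $y^G$ in all slots before $t$. We make it agree in slot $t$ as well, keeping it feasible and not increasing $f$. Doing so for $t=1,\dots,T$ turns any feasible solution into $y^G$, which proves the lemma.

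At time $t-1$, each job has the same remaining work in $y$ as in $G$. Thus every job that $y$ processes in slot $t$ is available to $G$. In particular, if $G$ idles in slot $t$, then so does $y$.

Otherwise $G$ runs some job $j$ for the whole slot, so $y$ processes at least $1-y_{jt}$ of job $j$ in later slots. Regard idle time as a job of ratio $0$. Swap the part of slot $t$ that $y$ does not give to $j$, which has size $1-y_{jt}$, for an equal amount of $j$ from later slots.

The result is feasible: each slot receives as much as it gives up, $j$ is available in slot $t$, and everything else moves later. By (A), swapping an amount $\varepsilon$ of job $k$ in slot $t$ with the same amount of $j$ in slot $s>t$ changes $f$ by $(\rho_k-\rho_j)\,\varepsilon\,(s-t)$. This is at most $0$, by the greedy choice of $j$. Now $y_{jt}=1$, as required. □

**Proof of Theorem 3.1.** For every left-justified schedule $S$ of the pieces, the two lemmas give

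$$
B(S)=f(y^S)\ \ge\ LB^{y}=f(y^G)=B(G).
$$

Left-justifying does not increase $B$, so $B(S)\ge B(G)$ for every schedule $S$ of the pieces. Since $G$ is itself such a schedule, $LB^{BPP1}=B(G)=LB^{y}$. The equality for each job is Lemma 3.2 with $S=G$. □

The worst-case guarantee drawn in [10] now follows as it does there. Let $OPT$ be the optimal value of the original instance.

**Corollary 3.4.** *Under the assumptions of Theorem 3.1, $LB^{BPP1}\le OPT\le 1.6853\,LB^{BPP1}$.*

**Proof.** By (B), a left-justified optimal schedule gives a feasible LP solution of value $OPT$, so $LB^y\le OPT$. Goemans et al. [4] proved that $OPT\le1.6853\,LB^{y}$. Apply Theorem 3.1. □
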